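# OPTIMUM PROBLEMS WITHOUT AN ENVELOPE TERM IN REGULAR DIRECTIONS: A THRESHOLD AT $p=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order multiplier rule of Páles and Zeidan is stated for regular critical directions and contains an extra term. We call a closed convex set with nonempty interior *classical* if, in those directions, the term can be deleted for all smooth problems with finitely many constraints taking values in the set. In a separable space with a 2-smooth norm, we show that every nonempty bounded closed convex set is a limit of classical ones. In a space containing $\ell^p$ for some $p<2$, we show that no bounded set is classical; two affine constraints suffice to see this. Thus $L^p$ and $W^{k,p}$ contain a bounded classical set exactly when $2\le p<\infty$. As an application, we treat constraints given by lower semicontinuous set-valued maps on compact metric spaces.

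**1. Introduction.** We are concerned with problems of the form

$$(\mathcal P)\qquad \text{minimize } f(z)\quad\text{subject to}\quad G(z)\in\mathbf Q,\quad H(z)=0.$$

Here $X,Y,Z$ are real Banach spaces, and $\mathbf Q\subset X$ is a *body*, that is, a closed convex set with nonempty interior. The maps $f$, $G$, $H$ take values in $\mathbf R$, $X$, $Y$ and are continuously Fréchet differentiable near a local solution $\hat z\in Z$. The range of $H'(\hat z)$ is assumed to be closed.

Kawasaki [9] found that the usual second-order necessary condition can fail for $(\mathcal P)$ and must be corrected by an extra term. He called this an envelope-like effect; see also Cominetti [6]. Páles and Zeidan [15], [16] expressed the correction through the set $V(x,d|\mathbf Q)$ of second-order admissible variations. With $B$ denoting the closed unit ball, $v\in V(x,d|\mathbf Q)$ means that, for some $\bar\varepsilon>0$,

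$$x+\varepsilon d+\varepsilon^2(v+\bar\varepsilon B)\subset\mathbf Q\qquad(0<\varepsilon<\bar\varepsilon).$$

We write $T(x|\mathbf Q)$, $N(x|\mathbf Q)$, and $\delta^*$ for the tangent cone, the normal cone, and the support function. A direction $h\in Z$ is *critical* if $f'(\hat z)h\le0$, $G'(\hat z)h\in T(G(\hat z)|\mathbf Q)$, and $H'(\hat z)h=0$. It is *regular* if the following two conditions hold.

(R1) The limit $f''(\hat z,h):=\lim_{\varepsilon\to0+}2\varepsilon^{-2}[f(\hat z+\varepsilon h)-f(\hat z)-\varepsilon f'(\hat z)h]$ exists, and so do the analogous limits for $G$ and $H$.

(R2) $V(G(\hat z),G'(\hat z)h|\mathbf Q)\ne\emptyset$.

For our data, the multiplier rule reads as follows.

THEOREM 1.1 (see [15], [16, Theorem 1.1]). *For each regular critical direction $h$ there are $\lambda\ge0$, $x^*\in N(G(\hat z)|\mathbf Q)$, and $y^*\in Y^*$, not all zero, such that*

$$\lambda f'(\hat z)+x^*\circ G'(\hat z)+y^*\circ H'(\hat z)=0\tag{1.1}$$

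*and*

$$\lambda f''(\hat z,h)+\langle x^*,G''(\hat z,h)\rangle+\langle y^*,H''(\hat z,h)\rangle\ge2\delta^*\big(x^*\big|V(G(\hat z),G'(\hat z)h|\mathbf Q)\big).\tag{1.2}$$

The set $V$ plays two roles in this theorem. Its nonemptiness selects the directions, and its support function corrects the inequality. Both are analyzed in [16] when $\mathbf Q$ consists of the continuous selections of a lower semicontinuous set-valued map. It is natural to ask whether the first role can make the second unnecessary.

(∗) Is it possible, by an arbitrarily small change of a bounded body, to arrange that the extra term is never needed in a regular direction?

Constraints usually come several at a time, so we include products in the definition. A body $\mathbf Q$ is called *classical* if, for every $m$ and every problem $(\mathcal P)$ with constraint set $\mathbf Q^m$, Theorem 1.1 remains true with $0$ on the right-hand side of (1.2).

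In $\mathbf R^r$ the answer to (∗) is positive, because polytopes are classical. This argument is not available in an infinite-dimensional reflexive space, where no bounded body has only polytopes as finite-dimensional sections [12].

Our aim is to answer (∗) in the standard function spaces. In section 2 we characterize classical bodies by a distance estimate. In section 3 we prove that the answer is positive in every separable space with a 2-smooth norm (Theorem 3.1). In section 4 we prove that it is negative as soon as some subspace is, in an asymptotic sense, more convex than Hilbert space (Theorem 4.1). The constant $\sqrt2$ in that theorem is sharp. Section 5 relates these results to earlier work and records what remains open. In section 6 we deduce the threshold $p=2$ for Lebesgue and Sobolev spaces, and we determine when the set-valued constraints of [16] are classical. We close with examples.

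**2. Preliminary results.** Products carry the maximum norm. We write $g(\varepsilon)\asymp\varepsilon^2$ if $c\varepsilon^2\le g(\varepsilon)\le C\varepsilon^2$ for some $c,C>0$ and all small $\varepsilon>0$.

We use the following standard error bound. Suppose that a body $P$ is the sublevel set $\{\psi\le a\}$ of a convex function that is continuous on a neighborhood of $P$ and takes a value below $a$. Then, near each point of $P$, the functions $\operatorname{dist}(\cdot,P)$ and $(\psi-a)^+$ are bounded by constant multiples of each other.

LEMMA 2.1. *Let $P$ be a body and $x\in P$. Then $V(x,d|P)\ne\emptyset$ if and only if $\operatorname{dist}(x+\varepsilon d,P)=O(\varepsilon^2)$ as $\varepsilon\to0+$.*

*Proof.* Necessity is clear. Conversely, let $x+\varepsilon d=q_\varepsilon+\varepsilon^2e_\varepsilon$ with $q_\varepsilon\in P$ and $e_\varepsilon$ bounded, and let $w\in\operatorname{int}P$. For $u\in B$ and $c>0$,

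$$x+\varepsilon d+\varepsilon^2\big(c(w-x)+u\big)=(1-c\varepsilon^2)q_\varepsilon+c\varepsilon^2\Big(w+q_\varepsilon-x+\frac{e_\varepsilon+u}{c}\Big).$$

If $c$ is large and $\varepsilon$ is small, this point lies in $P$. Hence $c(w-x)\in V(x,d|P)$. □

THEOREM 2.2. *A body $\mathbf Q$ fails to be classical if and only if there are $m$, $x\in\mathbf Q^m$, and $d\in X^m$ such that*

$$\operatorname{dist}(x+\varepsilon d,\mathbf Q^m)\asymp\varepsilon^2.\tag{2.1}$$

*Proof.* Put $P=\mathbf Q^m$. Suppose first that (2.1) holds, and take $w\in\operatorname{int}P$. With $Z=\mathbf R^2$ and no equality constraint, let

$$f(z)=z_2-c(z_1^+)^2,\qquad G(z)=x+z_1d+z_2(w-x).\tag{2.2}$$

By (2.1), $d$ is a boundary point of $T(x|P)$. Hence some nonzero $x_0^*\in N(x|P)$ vanishes at $d$. Since $\langle x_0^*,w-x\rangle<0$, every feasible $z$ has $z_2\ge0$. It also satisfies $\operatorname{dist}(x+z_1d,P)\le z_2\|w-x\|$. Thus $\hat z=0$ is a local solution if $c>0$ is small.

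The direction $h=(1,0)$ is critical, and it is regular by Lemma 2.1. Equation (1.1) gives $\lambda=\langle x^*,x-w\rangle$, so $\lambda>0$ for every nontrivial multiplier. The left-hand side of (1.2) is then $-2c\lambda<0$. Hence $\mathbf Q$ is not classical.

Now suppose that (2.1) never holds. Let $h$ be a regular critical direction of a problem with constraint set $P$. Put $x=G(\hat z)$ and $d=G'(\hat z)h$, and omit the arguments of the derivatives. By Lemma 2.1 and the failure of (2.1), there are $\varepsilon_n\to0+$ and $q_n\in P$ with $q_n=x+\varepsilon_nd+o(\varepsilon_n^2)$.

If $H'$ is not onto, take $\lambda=0$, $x^*=0$, and a nonzero $y^*$ that annihilates its range and satisfies $\langle y^*,H''\rangle\ge0$. If $H'$ is onto, the points

$$\big(f'v+\tfrac12f''+s,\ \ G'v+\tfrac12G''-c(q-x),\ \ H'v+\tfrac12H''\big),$$

where $v\in Z$, $s,c>0$, and $q\in\operatorname{int}P$, form an open convex set.

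Assume that this set contains $0$. Lyusternik's theorem then gives points $z_n=\hat z+\varepsilon_nh+\varepsilon_n^2v+o(\varepsilon_n^2)$ with $H(z_n)=0$. For large $n$ we have $f(z_n)<f(\hat z)$ and

$$G(z_n)=(1-c\varepsilon_n^2)q_n+c\varepsilon_n^2(q+o(1))\in P,$$

which is impossible. So some nonzero functional $(\lambda,x^*,y^*)$ is nonnegative on the set. Varying $s,c,q,v$ shows that $\lambda\ge0$, that $x^*\in N(x|P)$, and that (1.1) holds. Taking $v=0$ and letting $s,c\to0$ gives (1.2) with $0$ on the right. □

REMARK 2.1. Suppose that $x\in\mathbf Q$ and

$$\max\{\operatorname{dist}(x+\varepsilon d,\mathbf Q),\ \operatorname{dist}(x-\varepsilon d,\mathbf Q)\}\asymp\varepsilon^2.\tag{2.3}$$

Then (2.1) holds with $m=2$ for $(x,x)$ and $\pm(d,-d)$. In this case the objective in (2.2) can be replaced by $z_2-cz_1^2$.

LEMMA 2.3. *Let $\varphi$ be the Minkowski functional of a body $\mathbf Q$ with $0\in\operatorname{int}\mathbf Q$. If $\varphi(y)>0$ and*

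$$\varphi(y+\varepsilon v)+\varphi(y-\varepsilon v)-2\varphi(y)\asymp\varepsilon^2,$$

*then (2.3) holds for some $x\in\mathbf Q$ and $d\in X$.*

*Proof.* We may assume that $\varphi(y)=1$. The convex function $\varepsilon\mapsto\varphi(y+\varepsilon v)$ has a derivative $s$ at $0$. Put $x=y$ and $d=v-sy$. For small $|\varepsilon|$, homogeneity gives

$$0\le\varphi(y+\varepsilon v)-1-\varepsilon s=(1+\varepsilon s)\Big[\varphi\Big(x+\frac{\varepsilon}{1+\varepsilon s}\,d\Big)-1\Big].$$

Thus $\varepsilon\mapsto\varphi(x+\varepsilon d)-1$ is convex and has its minimum at $0$, so it is monotone on each side of $0$. It follows that $\max_\pm\varphi(x\pm\varepsilon d)-1\asymp\varepsilon^2$. Now apply the error bound. □

**3. Approximation by classical bodies.** A norm is *2-smooth* if, for some $L$, the function $\psi=\|\cdot\|^2$ satisfies

$$\psi(x+y)+\psi(x-y)\le2\psi(x)+L\|y\|^2\qquad(x,y\in X).\tag{3.1}$$

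The norm of $L^p$ is 2-smooth for $2\le p<\infty$; see [1].

THEOREM 3.1. *Let $X$ be separable with a 2-smooth norm. For every nonempty bounded closed convex set $\mathbf Q\subset X$ and every $\tau>0$, there is a classical body $\mathbf Q'$ with*

$$\mathbf Q+\tau B\subset\mathbf Q'\subset\mathbf Q+2\tau B.$$

The proof rests on the observation that a few almost affine functions cannot imitate a parabola over many scales.

LEMMA 3.2. *Let $g:[0,\varepsilon_0]\to\mathbf R$ and $0\le\lambda_n\to0$. Suppose that for each large $n$ there are an integer $N_n$ and a family of fewer than $N_n$ functions $u$ on $[0,\varepsilon_0]$ such that*

(i) *each function $u(\varepsilon)-\lambda_n\varepsilon^2$ is concave;*

(ii) *the maximum of the family differs from $g$ by at most $2n^{-2N_n}$.*

*Then $g(\varepsilon)\asymp\varepsilon^2$ does not hold.*

*Proof.* Assume that $c\varepsilon^2\le g(\varepsilon)\le C\varepsilon^2$ near $0$, and let $n$ be large. Among the points $n^{-1},\dots,n^{-N_n}$ there are two, $\varepsilon'<\varepsilon''$, at which the same $u$ attains the maximum. The error in (ii) is at most $2\varepsilon'^2$. Hence $v(\varepsilon)=u(\varepsilon)-\lambda_n\varepsilon^2$ satisfies

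$$v(\varepsilon')\ge-2\varepsilon'^2,\qquad v(\varepsilon'')\ge(c-\lambda_n)\varepsilon''^2-2\varepsilon'^2,\qquad v(2\varepsilon')\le(4C+2)\varepsilon'^2.$$

By concavity, $v(2\varepsilon')\ge(c-\lambda_n)\varepsilon'\varepsilon''-2\varepsilon'^2$. Since $\varepsilon''\ge n\varepsilon'$, we get $(c-\lambda_n)n\le4C+4$. This is false for large $n$. □

*Proof of Theorem 3.1.* Put $\psi=\operatorname{dist}(\cdot,\mathbf Q)^2$. This function is convex and grows quadratically. It satisfies (3.1), because that inequality is preserved by infima. Fix a closed ball $U\supset\mathbf Q+3\tau B$ and finite-dimensional subspaces $\{0\}=X_0\subset X_1\subset\cdots$ with dense union. For $\pi\in X_n^*$, define

$$\psi_\pi(x):=\min_{e\in X_n}\,[\psi(x+e)-\pi(e)].$$

This function is convex, satisfies (3.1), and obeys

$$\psi_\pi(x+e)=\psi_\pi(x)+\pi(e)\qquad(e\in X_n).\tag{3.2}$$

The minimizers $e$ stay bounded when $x\in U$ and $\pi$ stays bounded. Therefore $\psi_\pi$ depends continuously on $\pi$, uniformly on $U$.

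Fix $\pi\in X_n^*$. If $\pi'\in X_{n+1}^*$ extends $\pi$, then $\psi_{\pi'}\le\psi_\pi$. For $x\in U$ with minimizer $e$, some subgradient of $\psi$ at $x+e$ extends $\pi$. Its restriction $\pi'$ to $X_{n+1}$ satisfies $\psi_{\pi'}(x)=\psi_\pi(x)$, and these restrictions form a bounded set as $x$ runs over $U$. By compactness, $\psi_\pi$ can thus be approximated from below, uniformly on $U$, by the maximum of finitely many $\psi_{\pi'}$.

We now choose finite sets $\Pi_n\subset X_n^*$ and put $\psi_n=\max_{\pi\in\Pi_n}\psi_\pi$. Start with $\Pi_0=\{0\}$ and $\eta_0=\tau^2/2$. Once $\Pi_n$ is known for some $n\ge1$, let

$$N_n=n|\Pi_n|+1,\qquad\eta_n=\min\{\eta_{n-1}/2,\ n^{-2N_n}\}.$$

For each $n\ge0$, choose $\Pi_{n+1}$ so that $\psi_n-\eta_n\le\psi_{n+1}\le\psi_n$ on $U$. The limit $\psi_\infty$ is convex and continuous on $U$, and

$$\psi_n-2\eta_n\le\psi_\infty\le\psi_n.$$

Taking $n=0$, we see that $\mathbf Q':=\{x\in U\mid\psi_\infty(x)\le\tau^2\}$ satisfies the stated inclusions.

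Suppose that $\mathbf Q'$ is not classical. By Theorem 2.2 and the error bound, there are $x_i\in\mathbf Q'$ and $d_i\in X$, $1\le i\le m$, with

$$g(\varepsilon):=\max_i\psi_\infty(x_i+\varepsilon d_i)-\tau^2\asymp\varepsilon^2.$$

For $n\ge m$, consider the functions $u(\varepsilon)=\psi_\pi(x_i+\varepsilon d_i)-\tau^2$ with $\pi\in\Pi_n$ and $i\le m$. There are fewer than $N_n$ of them. Their maximum is within $2\eta_n$ of $g$ on a fixed interval $[0,\varepsilon_0]$. By (3.1) and (3.2), condition (i) of Lemma 3.2 holds with

$$\lambda_n=\tfrac L2\max_i\operatorname{dist}(d_i,X_n)^2\to0.$$

This contradicts that lemma. □

**4. Spaces without classical bodies.** A body $\mathbf Q$ is called *pointed* if $(\mathbf Q-w)\cap(w-\mathbf Q)$ is bounded for some $w\in\operatorname{int}\mathbf Q$. Bounded bodies are pointed. So is the cone of nonnegative functions in $C(T)$ or $L^\infty$.

An infinite-dimensional Banach space has *property $(A_\beta)$* if, for each unit vector $e$, there is a closed subspace of finite codimension all of whose unit vectors $e'$ satisfy

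$$\|e+e'\|\ge\beta.\tag{4.1}$$

This is a lower bound on Milman's modulus of asymptotic convexity [14]. Necessarily $\beta\le2$. For $p<\infty$, the space $\ell^p$ has $(A_\beta)$ for all $\beta<2^{1/p}$.

THEOREM 4.1. *Suppose that $X$ has a closed subspace $X_0$ which, in some equivalent norm, has property $(A_\beta)$ with $\beta>\sqrt2$. Then every pointed body $\mathbf Q\subset X$ satisfies (2.3) for some $x\in\mathbf Q$ and $d\in X$. In particular, $\mathbf Q$ is not classical. The failure occurs for a problem in two variables with a quadratic objective and two affine constraints.*

REMARK 4.1. The space $\ell^2$ has $(A_{\sqrt2})$. By Theorem 3.1, the hypothesis cannot be weakened to $\beta\ge\sqrt2$.

For the rest of this section we work in $X_0$ with the given equivalent norm, and $S$ denotes its unit sphere. For $A\subset S$, let $[A]$ be the closed convex hull of $A\cup(-A)$.

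The proof needs two lemmas. A filter on $S$ is called *admissible* if it contains $S\cap Y$ for every closed subspace $Y$ of finite codimension, and contains $-A$ whenever it contains $A$. Given such a filter $\mathcal F$ and a convex Lipschitz function $\Phi$, put

$$\Phi^R(y):=\limsup_{e\to\mathcal F}\Phi(y+Re),\qquad\Delta_\Phi(y,R):=\Phi^R(y)-\Phi(y).$$

As a function of $R$, $\Delta_\Phi(y,R)$ is convex and even, and it vanishes at $0$. Hence it is nonnegative. It is also at most $|R|\operatorname{Lip}\Phi$.

LEMMA 4.2. *There is an admissible filter $\mathcal F$ such that, for all convex Lipschitz $\Phi$, all $y$, and all $R>0$,*

$$\Delta_\Phi(y,\beta R)\le\Delta_\Phi(y,R)+\limsup_{e\to\mathcal F}\Delta_\Phi(y+Re,R).\tag{4.2}$$

*Proof.* For an admissible $\mathcal F$, let $\mathcal F^2$ consist of the sets $A\subset S$ such that

$$\Big\{e\ \Big|\ \Big\{e'\ \Big|\ \frac{e+e'}{\|e+e'\|}\in A\Big\}\in\mathcal F\Big\}\in\mathcal F.$$

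This is again an admissible filter, and it increases with $\mathcal F$. The smallest admissible filter satisfies $\mathcal F\subset\mathcal F^2$, and this property passes to unions of chains. By Zorn's lemma there is a maximal admissible $\mathcal F$ with this property. Since $\mathcal F^2$ has the property too, $\mathcal F=\mathcal F^2$. Consequently,

$$\Phi^{\beta R}(y)=\limsup_{e\to\mathcal F}\ \limsup_{e'\to\mathcal F}\ \Phi\Big(y+\beta R\,\frac{e+e'}{\|e+e'\|}\Big).$$

When (4.1) holds, the argument of $\Phi$ lies between $y$ and $y+Re+Re'$. So the inner upper limit is at most $\max\{\Phi(y),\Phi^R(y+Re)\}$. Also,

$$\limsup_e\Phi^R(y+Re)\ge\Phi^R(y)\ge\Phi(y).$$

It follows that

$$\Phi^{\beta R}(y)\le\limsup_e\Phi^R(y+Re)\le\Phi^R(y)+\limsup_e\Delta_\Phi(y+Re,R),$$

which is (4.2). □

Fix this filter. Choose positive integers $a$ and $n$, and define $\mu$ and $\Lambda$, so that

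$$\mu:=\beta^a\ge40,\qquad\Lambda:=2^{a+1},\qquad\beta^n\ge11\mu,\qquad(\beta/\sqrt2)^n\ge4.\tag{4.3}$$

LEMMA 4.3. *Let $\Delta_\Phi(y,R)>\eta>0$, where $R>0$, and let $A\in\mathcal F$. Put $\eta'=2^{-n}\eta$. Then there are $y'\in y+4R[A]$ and $0<R'\le\beta^{-n}R$ with*

$$\Delta_\Phi(y',R')>\eta',\qquad\Delta_\Phi(y',\mu R')\le\Lambda\eta'.$$

*Proof.* By (4.2), some $y'\in\{y\}\cup(y+\beta^{-1}RA)$ satisfies $\Delta_\Phi(y',R/\beta)>\eta/2$. We iterate this and use $\sum_{i\ge1}\beta^{-i}<3$. For any $j$, we obtain

$$y'\in y+3R[A]\quad\text{with}\quad\Delta_\Phi(y',\beta^{-j}R)>2^{-j}\eta.\tag{4.4}$$

Take $j=n$ and $R'=\beta^{-n}R$. This gives the first required inequality.

If the second one fails, apply (4.4) to $(y',\mu R',\Lambda\eta')$ with $j=a+1$. This moves $y'$ by an element of $3\mu R'[A]$, replaces $R'$ by $R'/\beta$, and preserves the first inequality. Repeat as long as the second inequality fails. The process stops, since $\eta'<R'\operatorname{Lip}\Phi$ throughout.

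Finally, $3\mu\beta^{-n}\sum_{i\ge0}\beta^{-i}<11\mu\beta^{-n}\le1$. So the additional moves add up to an element of $R[A]$. □

*Proof of Theorem 4.1.* After a translation, $0\in\operatorname{int}\mathbf Q$ and $\mathbf Q\cap(-\mathbf Q)$ is bounded. Let $\varphi$ be the Minkowski functional of $\mathbf Q$, restricted to $X_0$. It is sublinear and Lipschitz, and $\max\{\varphi(e),\varphi(-e)\}$ is bounded away from $0$ on $S$. We say that $\xi\in X_0^*$ *supports* $\varphi$ at $y$ if $\xi\le\varphi$ and $\xi(y)=\varphi(y)$.

We shall construct a line along which $\varphi$ is touched from above by a parabola, with curvature of the same order at every scale. The line is tilted once at each scale, and the last condition in (4.3) makes the tilts summable. The proof has three steps.

*Step 1. Construction.* Fix $\ell_0>0$ with $(\sqrt{6\Lambda}+1)\ell_0\le1$. Put $\ell_k=2^{-nk/2}\ell_0$ and $\eta_k=\ell_k^2$. We define lines $\gamma_k(t)=x_k+td_k$, compact intervals $I_k$, and radii $R_k>0$. With them we associate

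$$\Phi_k(y)=\max_{t\in I_k}\,[\varphi(y+td_k)-t^2],\qquad F_k(t)=\varphi(\gamma_k(t))-t^2,$$

$$\kappa_k=\Phi_k(x_k)=\max_{I_k}F_k,\qquad E_k=\{t\in I_k\mid F_k(t)\ge\kappa_k-6\Lambda\eta_k\}.$$

The function $\Phi_k$ is convex and Lipschitz. By equicontinuity in $t$,

$$\Phi_k^R(y)=\max_{t\in I_k}\,[\varphi^R(y+td_k)-t^2].$$

The induction hypothesis is

$$\Phi_k^{R_k}(x_k)>\kappa_k+\eta_k,\qquad\Phi_k^{\mu R_k}(x_k)\le\kappa_k+\Lambda\eta_k,\qquad E_k+[-\ell_k,\ell_k]\subset I_k.\tag{4.5}$$

To start, take $d_0=0$ and $I_0=[-1,1]$, so that $\Phi_0=\varphi$. Choose $x_*$ with $\varphi(x_*)>0$, a functional $\xi_*$ supporting $\varphi$ there, and put $A'_{-1}=S\cap\ker\xi_*$. Since $\mathcal F$ is symmetric, $\Delta_\varphi(x_*,R)\to\infty$ as $R\to\infty$. Lemma 4.3, with $\eta=2^n\eta_0$ and $A=A'_{-1}$, provides $x_0$ and $R_0$ satisfying the first two conditions in (4.5). The third follows from the choice of $\ell_0$.

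Assume (4.5) for some $k$. Choose $t_k\in I_k$ such that, with $q_k=\gamma_k(t_k)$,

$$\varphi^{R_k}(q_k)-t_k^2>\kappa_k+\eta_k.\tag{4.6}$$

Convexity in the radius and (4.5) give $\kappa_k<\frac12F_k(t_k)+\frac12(\kappa_k+\Lambda\eta_k)$. Hence

$$F_k(t_k)>\kappa_k-\Lambda\eta_k,\tag{4.7}$$

and in particular $t_k\in E_k$. Let $I_{k+1}$ be the connected component of $E_k+[-\ell_k,\ell_k]$ that contains $t_k$. Then $I_{k+1}\subset I_k$, and its length satisfies $|I_{k+1}|\ge2\ell_k$.

Let $\xi_k$ support $\varphi$ at $q_k$. Choose a finite set $\Xi_k\ni\xi_k$ of functionals majorized by $\varphi$ whose maximum is at least $\varphi-\eta_k$ on $\gamma_k(I_k)$. By (4.5), there is a symmetric set $A_k\in\mathcal F$, contained in $A'_{k-1}$ and annihilated by $\Xi_k$, such that

$$\Phi_k(x_k+\mu R_ke)\le\kappa_k+2\Lambda\eta_k\qquad(e\in A_k).$$

For $t\in I_k$ and $0\le\theta\le1$, convexity then yields

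$$\varphi(\gamma_k(t)+y)-t^2\le(1-\theta)F_k(t)+\theta(\kappa_k+2\Lambda\eta_k)\qquad(y\in\theta\mu R_k[A_k]).\tag{4.8}$$

For $t\in I_k$ and $y$ in the closed span of $A_k$, the choice of $\Xi_k$ yields

$$\varphi(\gamma_k(t)+y)-t^2\ge F_k(t)-\eta_k,\qquad\varphi(q_k+y)\ge\varphi(q_k).\tag{4.9}$$

By (4.6), there is $e_k\in A_k$ with

$$\varphi(q_k+R_ke_k)>\varphi(q_k)+\eta_k.\tag{4.10}$$

Let $\zeta_k$ support $\varphi$ at $q_k+R_ke_k$, and put $A_k'=A_k\cap\ker\zeta_k\in\mathcal F$. Define $\tau_k$ by

$$|\tau_k|=\frac1{\Lambda|I_{k+1}|},\qquad\tau_k\,(\zeta_k-\xi_k)(d_k)\ge0,\tag{4.11}$$

taking either sign if both are allowed. Tilt the line about $t_k$ by setting

$$\tilde\gamma_k(t)=\gamma_k(t)+(t-t_k)\tau_kR_ke_k=:\tilde x_k+td_{k+1}.$$

This determines $d_{k+1}$, and hence $\Phi_{k+1}$.

Inequality (4.8) with $\theta=1/(\Lambda\mu)$ gives $\Phi_{k+1}(\tilde x_k)\le\kappa_k+\eta_k/2$. Since $\tilde\gamma_k(t_k)=q_k$, (4.6) gives $\Phi_{k+1}^{R_k}(\tilde x_k)>\kappa_k+\eta_k$. By convexity in the radius,

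$$\Delta_{\Phi_{k+1}}(\tilde x_k,2R_k)>\eta_k.$$

Apply Lemma 4.3 with $A=A_k'$. It provides $x_{k+1}=\tilde x_k+y_k$, where $y_k\in8R_k[A_k']$, and $R_{k+1}\le2\beta^{-n}R_k$. These satisfy the first two conditions in (4.5) for $k+1$. Moreover, by (4.3),

$$\frac{R_{k+1}}{\ell_{k+1}}\le\frac12\,\frac{R_k}{\ell_k}.\tag{4.12}$$

It remains to check the third condition. On $I_{k+1}$ we have $\gamma_{k+1}(t)-\gamma_k(t)\in9R_k[A_k]$, so (4.8) applies with $\theta=1/2$. Thus

$$F_{k+1}(t)\le\kappa_k-2\Lambda\eta_k\qquad(t\in I_{k+1}\setminus E_k).$$

On the other hand, (4.9) and (4.7) give $\kappa_{k+1}\ge F_{k+1}(t_k)>\kappa_k-\Lambda\eta_k$. Since $\eta_k>6\eta_{k+1}$, it follows that $E_{k+1}\subset E_k\cap I_{k+1}$. The $\ell_k$-neighborhood of the latter set lies in $I_{k+1}$. This completes the induction.

*Step 2. The upper estimate.* The sets $E_k$ are nonempty, compact, and decreasing. Let $\bar t$ be a common point. We have

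$$\gamma_{i+1}(t)-\gamma_i(t)=(t-t_i)\tau_iR_ie_i+y_i,\qquad|\tau_i|\le1/\ell_i.$$

By (4.12), the lines $\gamma_i$ converge to a line $\gamma$. Put $F(t)=\varphi(\gamma(t))-t^2$.

Let $|t-\bar t|\le\ell_k$. Then $t\in I_k$ by (4.5). For $i\ge k$, both $\bar t$ and $t_i$ lie in $I_{i+1}$, so $|(t-t_i)\tau_i|\le1+\ell_k/\ell_i$. By (4.12),

$$\sum_{i\ge k}\Big(9+\frac{\ell_k}{\ell_i}\Big)R_i\le20R_k\le\frac\mu2R_k.$$

Hence (4.8) applies to $y=\gamma(t)-\gamma_k(t)$ with $\theta=1/2$. Together with (4.9), this gives

$$F(t)\le\kappa_k+\Lambda\eta_k\quad(|t-\bar t|\le\ell_k),\qquad F(t)\ge\kappa_k-(6\Lambda+1)\eta_k\quad(t\in E_k).\tag{4.13}$$

Both estimates apply to $\bar t$. Put $\Gamma=7\Lambda+1$ and

$$\omega(\varepsilon):=F(\bar t+\varepsilon)-F(\bar t)+\varepsilon^2=\varphi(\gamma(\bar t+\varepsilon))-\varphi(\gamma(\bar t))-2\bar t\varepsilon.$$

The function $\omega$ is convex and Lipschitz, and $\omega(0)=0$. By (4.13), $\omega(\varepsilon)\le(\Gamma+1)\ell_k^2$ for $|\varepsilon|\le\ell_k$. Since $(\ell_k)$ is geometric, there is $C_1$ with $\omega(\varepsilon)\le C_1\varepsilon^2$ for all $\varepsilon$. In particular $\omega'(0)=0$, and therefore

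$$0\le\omega(\varepsilon)\le C_1\varepsilon^2\qquad(\varepsilon\in\mathbf R).\tag{4.14}$$

*Step 3. The lower estimate.* We claim that there is $C_2$, independent of $k$, such that $\omega(\varepsilon)\ge\eta_k/2$ for some $\varepsilon$ with $|\varepsilon|\le C_2\ell_k$. Put $M=\sqrt{\Gamma+1}+1$.

Suppose first that $|I_{k+1}|\ge2M\ell_k$. Then $I_{k+1}$ contains one of the points $\bar t\pm M\ell_k$. So some $t\in E_k$ satisfies

$$(M-1)\ell_k\le|t-\bar t|\le(M+1)\ell_k.$$

By (4.13), $\omega(t-\bar t)\ge\big((M-1)^2-\Gamma\big)\eta_k=\eta_k$.

Suppose now that $|I_{k+1}|<2M\ell_k$. Then $|t_k-\bar t|\le2M\ell_k$, and $F(t_k)\le F(\bar t)+\omega(t_k-\bar t)$. By (4.13), (4.14), and (4.7),

$$\varphi(\gamma(t_k))\le\varphi(q_k)+C_3\eta_k,\qquad C_3:=2\Lambda+4C_1M^2.\tag{4.15}$$

Put $\vartheta=2C_3+1$ and $s=\vartheta/\tau_k$. Then $|s|\le2M\Lambda\vartheta\,\ell_k$.

The functionals $\xi_k$ and $\zeta_k$ annihilate $\gamma(t)-\tilde\gamma_k(t)$ for every $t$, and $\xi_k(e_k)=0$. Also, (4.10) and $\zeta_k(q_k)\le\varphi(q_k)$ imply that $\zeta_k(q_k+\vartheta R_ke_k)\ge\varphi(q_k)+\vartheta\eta_k$. Therefore,

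$$\varphi(\gamma(t_k-s))\ge\varphi(q_k)-s\,\xi_k(d_k),$$

$$\varphi(\gamma(t_k+s))\ge\varphi(q_k)+\vartheta\eta_k+s\,\zeta_k(d_k).$$

Add these inequalities, and use (4.11) and (4.15). We obtain

$$\omega(t_k+s-\bar t)+\omega(t_k-s-\bar t)-2\omega(t_k-\bar t)\ge(\vartheta-2C_3)\eta_k=\eta_k.$$

Since $\omega\ge0$, one of the first two terms is at least $\eta_k/2$. This proves the claim.

The function $\omega$ is monotone on each side of $0$, and $(\ell_k)$ is geometric. So the claim and (4.14) give $\omega(\varepsilon)+\omega(-\varepsilon)\asymp\varepsilon^2$. Finally, $\xi_*$ annihilates all the increments, whence

$$\varphi(\gamma(\bar t))\ge\xi_*(x_*)>0.$$

Lemma 2.3 and Remark 2.1 complete the proof. □

**5. Comparison with known results.** The second half of the proof of Theorem 2.2 is a version of the multiplier rules with outer second-order tangent sets; see Ioffe [8], Penot [17], and Bonnans and Shapiro [3]. For a classical body, we do not assert that the right-hand side of (1.2) vanishes. We assert only that multipliers exist for which the left-hand side is nonnegative. Nothing is claimed about directions that are not regular.

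Two known devices remove the extra term. The first is polyhedricity [3], [5], [18]. It relies on a supply of radial critical directions, and hence on properties of the constraint map. In our definition that map is arbitrary. The second is polyhedrality. A bounded body whose finite-dimensional sections are polytopes is classical by Theorem 2.2. Such bodies are dense among the bounded bodies of a separable polyhedral space, by a theorem of Deville, Fonf, and Hájek [7]. By Lindenstrauss [12], none exist in the infinite-dimensional spaces covered by Theorem 3.1, which are reflexive.

The closest geometric result is due to Zamfirescu [19]. On a typical convex surface in $\mathbf R^r$, at every point and in every tangent direction, the lower curvature is $0$ or the upper curvature is $\infty$. This is the negation of (2.1) for $m=1$. Theorem 3.1 produces bodies with this property in infinite dimensions. It borrows from that circle of ideas the use of polyhedral approximation on rapidly shrinking scales.

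The exponent $2$ also governs the existence of twice differentiable bump functions on $\ell^p$, as shown by Kurzweil [11] and by Bonic and Frampton [2]. For second-order differentiability of convex functions on Banach spaces, see Borwein and Noll [4]. Those obstructions show that second differences cannot always be small. Theorem 4.1 requires upper and lower bounds at a single point and at all small scales, for a function with no assumed smoothness. The splitting of increments in Lemma 4.3 is in the spirit of [11]. The filter in Lemma 4.2 is modeled on the convolution of types of Krivine and Maurey [10].

REMARK 5.1. The hypotheses of Theorems 3.1 and 4.1 do not exhaust all separable Banach spaces, and we have no characterization in that generality. We also do not know whether one constraint, instead of two, always suffices in Theorem 4.1.

**6. Applications to function spaces and set-valued constraints.** We begin with the answer to (∗) in Lebesgue and Sobolev spaces.

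COROLLARY 6.1. *Let $X$ be $\ell^p$, $L^p(\Omega)$, or $W^{k,p}(\Omega)$, where $\Omega\subset\mathbf R^N$ is nonempty and open and $1\le p\le\infty$.*

(i) *If $2\le p<\infty$, every bounded body in $X$ is a Hausdorff limit of classical bodies.*

(ii) *If $p<2$ or $p=\infty$, no pointed body in $X$ is classical.*

*Proof.* In case (i), $X$ is separable and embeds into an $L^p$ space, so Theorem 3.1 applies. In case (ii), disjointly supported functions give a copy of $\ell^p$ in $X$. Since $\ell^\infty$ contains $\ell^1$, Theorem 4.1 applies. □

We turn to the setting of [16]. Let $(T,\rho)$ be a compact metric space. Let $Q$ be a lower semicontinuous set-valued map on $T$ whose images are bodies in $\mathbf R^r$, and put

$$\mathbf Q=\{x\in C(T,\mathbf R^r)\mid x(t)\in Q(t)\ \ \forall t\in T\}.$$

This set is a body by [16, Theorem 2.2]. By Michael's theorem [13], continuous selections on closed subsets of $T$ extend to $T$, and

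$$\operatorname{dist}(y,\mathbf Q)=\sup_{t\in T}\operatorname{dist}(y(t),Q(t)).\tag{6.1}$$

THEOREM 6.2. *The body $\mathbf Q$ is classical if and only if both of the following conditions hold:*

(a) *every finite product of images of $Q$ is classical;*

(b) *for each $t_0\in T$ and $q\in Q(t_0)$ there is $\delta>0$ such that $q+\delta B\subset Q(t)$ whenever $0<\rho(t,t_0)<\delta$.*

*If* (b) *fails, then (2.1) holds with $m=1$.*

*Proof.* Fix $w$ and $\alpha>0$ with $w+\alpha B\subset\mathbf Q$.

Suppose that (b) fails at $(t_0,q)$. Then there are distinct points $t_n\to t_0$, $t_n\ne t_0$, such that both $Q(t_n)$ and its complement contain points tending to $q$. Hence there are boundary points $b_n$ of $Q(t_n)$ with $b_n\to q$. Let $\nu_n$ be an outer unit normal at $b_n$. Choose $x\in\mathbf Q$ with

$$x(t_0)=q,\qquad x(t_n)=b_n+4^{-n}(w(t_n)-b_n).$$

Then $x(t_n)+\alpha4^{-n}B\subset Q(t_n)$, and $\langle\nu_n,b_n-x(t_n)\rangle\le C4^{-n}$ for some $C>0$.

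By lower semicontinuity and convexity, the points $t_n$ have disjoint neighborhoods $U_n$ on which $x(t)+\frac12\alpha4^{-n}B\subset Q(t)$. Take continuous functions $\chi_n:T\to[0,1]$, supported in $U_n$, with $\chi_n(t_n)=1$. Put $d=\sum_n2^{-n}\chi_n\nu_n$. By (6.1),

$$\sup_n\,(\varepsilon2^{-n}-C4^{-n})\le\operatorname{dist}(x+\varepsilon d,\mathbf Q)\le\sup_n\,(\varepsilon2^{-n}-\tfrac12\alpha4^{-n})^+.$$

The right-hand side is at most $\varepsilon^2/(2\alpha)$. For small $\varepsilon$, choose $n$ with $\varepsilon/(4C)<2^{-n}\le\varepsilon/(2C)$. This shows that the left-hand side is at least $\varepsilon^2/(8C)$. Thus (2.1) holds with $m=1$.

Now assume (b), and let $x\in\mathbf Q$. By compactness, there are a finite set $T_x$ and $\delta>0$ such that $x(t)+\delta B\subset Q(t)$ for $t\notin T_x$. For any $d$ and all small $\varepsilon$, (6.1) becomes

$$\operatorname{dist}(x+\varepsilon d,\mathbf Q)=\max_{t\in T_x}\operatorname{dist}(x(t)+\varepsilon d(t),Q(t)).\tag{6.2}$$

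By Theorem 2.2, (a) then implies that $\mathbf Q$ is classical.

For the converse, let $q\in Q(t_0)$ and $e\in\mathbf R^r$. Take $x'\in\mathbf Q$ with $x'(t_0)=q$, and put

$$x=x'+\min\{1,\rho(\cdot,t_0)\}\,(w-x'),\qquad d\equiv e.$$

For $t\ne t_0$, the point $x(t)$ is interior to $Q(t)$. So, for small $\varepsilon$, (6.2) equals $\operatorname{dist}(q+\varepsilon e,Q(t_0))$. Applying this to each factor, we see that (2.1) for a product of images implies (2.1) for a power of $\mathbf Q$. □

Condition (b) requires $Q$ to jump at every nonisolated point where it imposes a constraint. It is here that lower semicontinuous maps offer more than continuous ones.

COROLLARY 6.3. *If $T$ is uncountable, no pointed body in $C(T,\mathbf R^r)$ is classical. If $T$ is countable and the images of $Q$ are uniformly bounded, then for every $\tau>0$ there is a lower semicontinuous polytope-valued map $P$ with $Q(t)\subset P(t)\subset Q(t)+\tau B$ whose continuous selections form a classical body.*

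*Proof.* For uncountable $T$, the space $C(T,\mathbf R^r)$ contains $\ell^1$, and Theorem 4.1 applies.

If $T=\{t_1,t_2,\dots\}$, choose polytopes with

$$Q(t_j)+\tau(1-2^{-j})B\subset P(t_j)\subset Q(t_j)+\tau(1-2^{-j-1})B.$$

Let $q\in P(t_j)$. If $t_i\ne t_j$ is close enough to $t_j$, then $i\ge j+3$ and

$$\operatorname{dist}(q,Q(t_i))\le\tau(1-2^{-j-1}+2^{-j-3}).$$

Hence $q+\tau2^{-j-2}B\subset P(t_i)$. Thus $P$ satisfies (b), and in particular it is lower semicontinuous. Condition (a) holds for polytopes. □

We finish with two explicit examples.

*Example 1.* Let $T=\{0\}\cup\{1/n\mid n\ge1\}$, $Q(1/n)=[-1,1]$, and $Q(0)=[-b,b]$ with $0<b\le1$. By Theorem 6.2, $\mathbf Q$ is classical exactly when $b<1$. For $b=1$, take $x(1/n)=1-4^{-n}$ and $d(1/n)=2^{-n}$, extended by continuity. Then, for small $\varepsilon>0$,

$$\tfrac29\varepsilon^2\le\operatorname{dist}(x+\varepsilon d,\mathbf Q)\le\tfrac14\varepsilon^2.$$

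*Example 2.* Let $\psi_i$ be the piecewise affine interpolant of $s^2$ on the grid $a_i\mathbf Z$, where $a_i>0$. Then $0\le\psi_i(s)-s^2\le a_i^2/4$. Let $K_n$ be the product, over $i\le n$, of the numbers of affine pieces of $\psi_i$ on $[-2,2]$. Choose the mesh sizes successively so that

$$a_{n+1}\le\min\{a_n/2,\ n^{-nK_n-1}\},$$

and put

$$\mathbf Q=\Big\{x\in\ell^2\ \Big|\ \sum_i\psi_i(x_i)\le1\Big\}.$$

On $2B$, the sum is within $a_{n+1}^2$ of a maximum of $K_n$ functions. Each of these is an affine function of $x_1,\dots,x_n$ plus $\sum_{i>n}x_i^2$. Lemma 3.2 applies with $N_n=nK_n+1$, as in the proof of Theorem 3.1, and shows that $\mathbf Q$ is classical. By Theorem 4.1, no choice of grids achieves this for $|s|^p$ in $\ell^p$ when $1\le p<2$.

**REFERENCES**

[1] K. BALL, E. A. CARLEN, AND E. H. LIEB, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., 115 (1994), pp. 463–482.

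[2] R. BONIC AND J. FRAMPTON, *Smooth functions on Banach manifolds*, J. Math. Mech., 15 (1966), pp. 877–898.

[3] J. F. BONNANS AND A. SHAPIRO, *Perturbation Analysis of Optimization Problems*, Springer-Verlag, New York, 2000.

[4] J. M. BORWEIN AND D. NOLL, *Second order differentiability of convex functions in Banach spaces*, Trans. Amer. Math. Soc., 342 (1994), pp. 43–81.

[5] C. CHRISTOF AND G. WACHSMUTH, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[6] R. COMINETTI, *Metric regularity, tangent sets and second-order optimality conditions*, Appl. Math. Optim., 21 (1990), pp. 265–287.

[7] R. DEVILLE, V. FONF, AND P. HÁJEK, *Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces*, Israel J. Math., 105 (1998), pp. 139–154.

[8] A. D. IOFFE, *On some recent developments in the theory of second-order optimality conditions*, in Optimization, Lecture Notes in Math. 1405, Springer-Verlag, New York, 1989, pp. 55–68.

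[9] H. KAWASAKI, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming, 41 (1988), pp. 73–96.

[10] J.-L. KRIVINE AND B. MAUREY, *Espaces de Banach stables*, Israel J. Math., 39 (1981), pp. 273–295.

[11] J. KURZWEIL, *On approximation in real Banach spaces*, Studia Math., 14 (1954), pp. 214–231.

[12] J. LINDENSTRAUSS, *Notes on Klee's paper "Polyhedral sections of convex bodies,"* Israel J. Math., 4 (1966), pp. 235–242.

[13] E. MICHAEL, *Continuous selections I*, Ann. of Math., 63 (1956), pp. 361–382.

[14] V. D. MILMAN, *Geometric theory of Banach spaces II: Geometry of the unit sphere*, Russian Math. Surveys, 26 (1971), pp. 79–163.

[15] ZS. PÁLES AND V. ZEIDAN, *Nonsmooth optimum problems with constraints*, SIAM J. Control Optim., 32 (1994), pp. 1476–1502.

[16] ZS. PÁLES AND V. ZEIDAN, *Optimum problems with certain lower semicontinuous set-valued constraints*, SIAM J. Optim., 8 (1998), pp. 707–727.

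[17] J.-P. PENOT, *Optimality conditions in mathematical programming and composite optimization*, Math. Programming, 67 (1994), pp. 225–245.

[18] G. WACHSMUTH, *No-gap second-order conditions under $n$-polyhedric constraints and finitely many nonlinear constraints*, arXiv:1902.07750, 2019.

[19] T. ZAMFIRESCU, *Nonexistence of curvature in most points of most convex surfaces*, Math. Ann., 252 (1980), pp. 217–219.
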